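# HÖLDER STABILITY FOR THE IDENTIFICATION OF ANALYTIC BREAKING LINES AMONG ROUGH COMPETITORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the identification of a breaking line in a scalar elastic body from finitely many boundary measurements, the modulus of stability at a fixed true line is studied. Hölder estimates are obtained when the true line is analytic and is observed from both sides, although the competing lines may be rough. The first result concerns a periodic layer of any dimension with non-penetration and Barenblatt's cohesion. If the true faces are open, the cohesive traction is positive and analytic at the true openings, and the loads are non-degenerate, then the interface is Hölder stable in $H^1$ among all graphs with a given Lipschitz bound. In the plane one measurement suffices, and no perimeter regularization is needed. The second result concerns traction-free planar breaking lines and interior cracks. Two explicit loads give Hölder stability in the Hausdorff distance among arbitrary continua (separating ones, for breaking lines) that stay away from the outer boundary. Examples delimit the roles of analyticity, cohesion, and two-sided observation.

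2020 *Mathematics Subject Classification.* 35R30, 49J40, 49Q10, 74R10, 30C75.

*Key words and phrases.* Inverse crack problem, breaking line, variational inequality, cohesion, Hölder stability, area theorem.

## 1. Introduction

In this paper we show that an analytic breaking line depends on noisy boundary data in a Hölder way, with no smoothness imposed on the competing lines beyond a Lipschitz bound. For traction-free cracks in the plane even this bound can be dropped.

The question comes from the work of Kovtunenko and Kunisch [16], see also [12]. They identify a breaking line with contact and cohesion by minimizing a least-squares misfit plus a small multiple of the perimeter. In their experiments the displacement is observed on both sides of the line, and open faces are recovered well. This leaves open whether a line that fits the data has to be close to the true one, and how close.

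Uniqueness for traction-free planar cracks is due to [11, 2, 15], and for dislocations along graphs we refer to [6]. The known stability estimates in classes of finitely smooth cracks are at best logarithmic [3, 19]. As estimates valid for *all pairs* of cracks they cannot be essentially improved [10, 17]. Better moduli are available in finite-dimensional classes: Lipschitz for segments [1], and Hölder for analytic families [7]. We keep the class of competitors infinite-dimensional and assume regularity only for the true line. This is the relevant setting for a reconstruction, where the true line is fixed and the computed one is rough. To our knowledge, Hölder estimates of this kind for curved cracks are new.

The mechanism is as follows. Cauchy data control the moments of a competitor against *analytic* test functions with a Hölder rate. Such moments are normally blind to fast oscillations. With two-sided data, a suitable combination of them is an *area*, which does detect oscillations.

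The paper contains the following results.

(i) *Identifiability.* In Section 2 we introduce a periodic version of the variational inequality from [16]. We prove that a small misfit forces a Lipschitz competitor to be uniformly close to the true interface and free of contact.

(ii) *Cohesion measures area.* In the Hadamard formula of [16], the product of the cohesive traction and the adjoint jump stands next to the perimeter parameter. In Section 3 we construct adjoint states for which this product has one sign while the shape gradient vanishes. The data then bound the area excess of every nearby competitor (Lemma 3.3).

(iii) *Hölder stability for Barenblatt's cracks.* Theorem 3.1 gives a Hölder estimate in $H^1$ at an analytic, open, everywhere cohesive interface under non-degenerate loads. Such loads always exist: one in the plane, three in space. The Lipschitz class is not compact in $H^1$, so even continuity in this norm is not automatic.

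(iv) *Arbitrary continua.* Theorem 4.1 treats traction-free analytic breaking lines and interior cracks in the plane. The competitors may be non-rectifiable, branched, or of positive area.

(v) *Limitations.* In Section 5 we give a case where the best exponent is exactly $1/2$. The $H^1$-estimate fails without cohesion, and it fails at generic $C^\infty$ interfaces near a flat one. With one-sided data the modulus in (iv) is no better than logarithmic, even at a circle.

Several ingredients are classical: the reciprocity gap [5], stream functions without critical points [2, 15], and Gronwall's area theorem [14]. The fact that oscillations of a surface change the effective coefficient of a surface law is known from Robin problems [9].

Our constants depend on the true line and are partly obtained by compactness. True lines with contact zones, and lines meeting a clamped boundary, are not treated.

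We repeatedly use interior stability for the Cauchy problem.

**(C)** *Let $G$ be a smooth bounded domain, $\gamma\subset\partial G$ open and nonempty, $E\subset G$ compact, and $M_0>0$. There exist $C>0$ and $\vartheta\in(0,1)$ such that $\|w\|_{C^1(E)}\le C\delta^\vartheta$ for every harmonic $w$ with $\|\nabla w\|_{L^2(G)}\le M_0$ and $\|w\|_{L^2(\gamma)}+\|\partial_nw\|_{L^2(\gamma)}\le\delta\le1$.*

See [4]. There the Dirichlet datum is measured in $H^{1/2}$, and the above form follows by local boundary regularity and interpolation.

## 2. Identifiability of cohesive breaking lines

Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $d\ge1$. The body is the layer $\Omega=\mathbb T^d\times(-1,1)$ with points $(x,y)$ and boundary $\Gamma=\Gamma^+\cup\Gamma^-$, where $\Gamma^\pm=\{y=\pm1\}$. The *observation boundary* $\Gamma^{\rm O}\subset\Gamma$ is any open set that meets both $\Gamma^+$ and $\Gamma^-$. For an arbitrary $L>0$ we admit the interfaces
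$$\mathcal A_L:=\{\psi\in W^{1,\infty}(\mathbb T^d):\ |\psi|\le1/2,\ |\nabla\psi|\le L\}.$$
The graph $\Sigma_\psi$ has the area element $\ell_\psi:=\sqrt{1+|\nabla\psi|^2}$. It splits $\Omega$ into an upper part $\Omega^+_\psi$ and a lower part $\Omega_\psi^-$. For $v\in V(\psi):=H^1(\Omega^+_\psi)\times H^1(\Omega^-_\psi)$ we write $[\![v]\!](x):=(v^+-v^-)(x,\psi(x))$.

Let the surface energy $\alpha\in C^1([0,\infty))$ have a bounded derivative. A *state* for the load $g\in L^2(\Gamma)$ is a function $u\in V(\psi)$ with $[\![u]\!]\ge0$ such that
$$\int_{\Omega^\pm_\psi}\nabla u\cdot\nabla(v-u)+\int_\Gamma(u-g)(v-u)+\int_{\mathbb T^d}\alpha'([\![u]\!])[\![v-u]\!]\,\ell_\psi\,dx\ge0\tag{2.1}$$
for all $v\in V(\psi)$ with $[\![v]\!]\ge0$. This is the model of [16], with the clamped sides replaced by periodicity and elastic grips on $\Gamma$.

States exist by minimization of the energy. They need not be unique, and any of them is allowed below. Taking $v=0$ shows that they are bounded in $V(\psi)$ uniformly in $\psi\in\mathcal A_L$.

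For the true configuration we assume:

**(A1)** $\psi_*\in\mathcal A_L$ is real-analytic.

**(A2)** $u_{*1},\dots,u_{*m}$ are states for $\psi_*$ and loads $g_1,\dots,g_m$. Their openings $\varphi_j:=[\![u_{*j}]\!]$ take values in a compact subset of an open interval $I\subset(0,\infty)$ on which $\alpha$ is analytic and $\alpha'>0$.

For example, the exponential law allows $I=(0,\infty)$. The law of [16] allows the interval on which its traction is a positive constant. An index $*$ refers to $\psi_*$, and we omit $j$ where possible. For $\psi\in\mathcal A_L$ with states $u_j$ for the same loads, the *misfit* is
$$\Delta:=\Big(\sum_{j=1}^m\|u_j-u_{*j}\|^2_{L^2(\Gamma^{\rm O})}\Big)^{1/2}.\tag{2.2}$$

The flux of a function $h$ through $\Sigma_\psi$ is $T_\psi h:=(\partial_yh-\nabla\psi\cdot\nabla_xh)(x,\psi(x))$. For harmonic $h\in H^1(\Omega_\psi^\pm)$ it is understood weakly:
$$\int_{\Omega^\pm_\psi}\nabla h\cdot\nabla v=\mp\int_{\mathbb T^d}(T_\psi h)\,v(x,\psi(x))\,dx\quad\text{for $v$ vanishing near $\Gamma$.}$$
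If $h$ is harmonic around the region between the two graphs, then differentiation gives
$$T_\psi h-T_*h=-\operatorname{div}B_\psi h,\qquad B_\psi h:=\int_{\psi_*}^{\psi}\nabla_xh\,dy.\tag{2.3}$$

By (A2) the constraint is inactive for $u_*$, so that
$$T_*u_*^\pm=\alpha'(\varphi)\ell_*.\tag{2.4}$$
Elliptic regularity and analyticity up to the boundary [18, Chapter 6] show that $u_*^\pm$ extend harmonically to a collar $|y-\psi_*|<r_0$. In particular, their traces $U^\pm$ on $\Sigma_*$ are analytic functions of $x$. When $\Sigma_\psi$ lies in the collar, we set
$$e:=\psi-\psi_*,\qquad w^\pm:=u^\pm-u^\pm_*\ \text{ in }\Omega^\pm_\psi,\qquad W^\pm(x):=w^\pm(x,\psi(x)).$$
The functions $w^\pm$ are harmonic and satisfy $\partial_nw+w=0$ on $\Gamma$.

We record an elementary fact.

**(T)** *Let $\psi_n\to\psi_*$ uniformly. Let $w_n\in V(\psi_n)$ be harmonic, bounded in norm, and tend to zero locally uniformly in $\Omega_*^\pm$. Then $w_n\to0$ strongly and $\nabla w_n\rightharpoonup0$ weakly in $L^2(\Omega)$, and the traces on $\Sigma_{\psi_n}$ tend to zero in $L^2(\mathbb T^d)$.*

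Indeed, the traces of $w_n^\pm$ on two graphs at vertical distance at most $t$ differ in $L^2(\mathbb T^d)$ by at most $t^{1/2}\|\nabla w_n\|_{L^2}$.

**Lemma 2.1.** *Let (A1), (A2) hold, and let some $\varphi_j$ be nonconstant. Then $\|e\|_\infty\to0$ and $\|W_j^\pm\|_\infty\to0$ for all $j$ as $\Delta\to0$, uniformly over $\psi\in\mathcal A_L$ and the states. For small $\Delta$ the openings $[\![u_j]\!]$ lie in a fixed compact subset of $I$, and*
$$T_\psi u_j^\pm=\alpha'([\![u_j]\!])\,\ell_\psi.\tag{2.5}$$

The proof is given in Appendix A.

## 3. Hölder stability due to cohesion

We denote the inverse metric and the curvature of $\Sigma_*$ by
$$M:=(\mathrm{Id}+\nabla\psi_*\otimes\nabla\psi_*)^{-1},\qquad\varkappa:=\operatorname{div}(\nabla\psi_*/\ell_*).$$
The loads are called *non-degenerate* if one of the following holds.

**(N1)** $d=m=1$, and $(U^+)'$ and $(U^-)'$ have no common zero.

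**(N2)** The vectors $\nabla\varphi_1,\dots,\nabla\varphi_m$ span $\mathbb R^d$ at every point.

**(N3)** $m=1$, $\psi_*$ is constant, and $\varphi_1$ is nonconstant.

In each case some opening $\varphi$ is nonconstant; for (N1), consider a maximum point of $U^-$. For such an opening,
$$h\in H^1(\mathbb T^d),\quad\operatorname{div}(hM\nabla\varphi)=0\quad\Longrightarrow\quad h=0.\tag{3.1}$$
Indeed, $|h|$ solves the same equation. Testing with $\varphi$ gives $\int|h|\,M\nabla\varphi\cdot\nabla\varphi=0$, and $\nabla\varphi\ne0$ almost everywhere by analyticity.

**Lemma 3.1.** *Under (A1), (A2) and non-degeneracy, there exist analytic functions $P_j^\pm$ on $\mathbb T^d$ such that, with $J_j:=P_j^+-P_j^-$,*
$$\omega:=\sum_j\alpha'(\varphi_j)J_j>0,\qquad\sum_j\big(M\nabla U_j^+\cdot\nabla P_j^+-M\nabla U_j^-\cdot\nabla P_j^-\big)+\varkappa\,\omega=0.\tag{3.2}$$

**Lemma 3.2.** *For every $\psi_*$ as in (A1) and every $\alpha$, $I$ as in (A2), there exist $m=d+1$ loads and states satisfying (A2) and (N2). If $d=1$, there exist one load and one state satisfying (A2) and (N1).*

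These two lemmas are proved in Appendix B. The next one contains the main estimate. From now on $\|\cdot\|$ is the norm of $L^2(\mathbb T^d)$, unlabelled integrals are taken over $\mathbb T^d$, and
$$s^2:=\|e\|^2+\sum_{j,\pm}\|W_j^\pm\|^2.$$

**Lemma 3.3.** *Under (A1), (A2) and non-degeneracy, there exist $C>0$ and $\vartheta\in(0,1]$ such that for small $\Delta$*
$$\|\nabla e\|^2+\sum_j\|w_j\|^2_{V(\psi)}\le C(\Delta^\vartheta+s^2).\tag{3.3}$$

*Proof. Step 1: the reciprocity gap.* By the Cauchy–Kovalevskaya theorem there are harmonic functions $p_j^\pm$ in a collar $|y-\psi_*|<r\le \min(r_0,1/4)$ with
$$p_j^\pm=P_j^\pm,\qquad T_*p_j^\pm=\alpha''(\varphi_j)J_j\ell_*\qquad\text{on }\Sigma_*.$$
By Lemma 2.1 we may assume $\|e\|_\infty<r/4$. Define
$$R_j^\pm:=\int\big(W_j^\pm\,T_\psi p_j^\pm-p_j^\pm(x,\psi)\,T_\psi w_j^\pm\big),\qquad R:=\sum_j(R_j^+-R_j^-).$$
By Green's formula, $R_j^\pm$ equals the same integral over the graph of $\psi_*\pm r/2$. Applying (C) in the fixed domains $\{\pm(y-\psi_*)>r/4\}$ yields
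$$|R|\le C\Delta^\vartheta.\tag{3.4}$$

*Step 2: expansion.* We fix $j$. Equations (2.3)–(2.5) give
$$T_\psi w^\pm=t+\operatorname{div}B_\psi u_*^\pm,\qquad t:=\alpha'([\![u]\!])\ell_\psi-\alpha'(\varphi)\ell_*.\tag{3.5}$$
Put $b:=|e|+|W^+|+|W^-|$, $a^\pm:=\nabla_xu_*^\pm|_{\Sigma_*}$ and $c:=\partial_y(u_*^+-u_*^-)|_{\Sigma_*}$. Almost everywhere on $\mathbb T^d$,
$$[\![u]\!]-\varphi=W^+-W^-+ce+O(e^2),\qquad B_\psi u^\pm_*=ea^\pm+O(e^2),$$
$$|t|+|\operatorname{div}B_\psi u_*^\pm|+|T_\psi p^\pm-T_*p^\pm|\le C(b+|\nabla e|).\tag{3.6}$$
We do not expand the area element, since $\nabla e$ need not be small. Instead we introduce the excess
$$X:=\ell_\psi-\ell_*-\frac{\nabla\psi_*\cdot\nabla e}{\ell_*}\ \ge\ \frac{|\nabla e|^2}{2(1+L^2)^{3/2}},\tag{3.7}$$
where the inequality follows from convexity. Then
$$t=\alpha'(\varphi)\Big(X+\frac{\nabla\psi_*\cdot\nabla e}{\ell_*}\Big)+\alpha''(\varphi)\ell_*(W^+-W^-+ce)+O\big(b(b+|\nabla e|)\big).$$

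Let $\simeq$ denote equality up to $O(s(s+\|\nabla e\|))$. By (3.6) we may replace $T_\psi p^\pm$ by $T_*p^\pm$ and $p^\pm(x,\psi)$ by $P^\pm$. After an integration by parts,
$$R^+-R^-\simeq\int\alpha''(\varphi)J\ell_*(W^+-W^-)-\int Jt+\int e\,(a^+\cdot\nabla P^+-a^-\cdot\nabla P^-).$$
When $t$ is inserted, the terms linear in $W^\pm$ cancel. We obtain
$$R^+-R^-\simeq-\int\alpha'(\varphi)JX+\int e\,\mathcal G,$$
$$\mathcal G:=a^+\cdot\nabla P^+-a^-\cdot\nabla P^--\alpha''(\varphi)\ell_*cJ+\operatorname{div}\big(\alpha'(\varphi)J\nabla\psi_*/\ell_*\big).$$
The chain rule, (2.4) and $M\nabla\psi_*=\nabla\psi_*/\ell_*^2$ imply
$$a^\pm=M\nabla U^\pm-\alpha'(\varphi)\frac{\nabla\psi_*}{\ell_*},\qquad c=\frac{\nabla\varphi\cdot\nabla\psi_*}{\ell_*^2}.\tag{3.8}$$
Consequently,
$$\mathcal G=M\nabla U^+\cdot\nabla P^+-M\nabla U^-\cdot\nabla P^-+\varkappa\,\alpha'(\varphi)J.$$
By (3.2) these densities sum to zero over $j$. Hence $R\simeq-\int\omega X$.

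*Step 3: conclusion.* Since $\min\omega>0$, the bounds (3.4), (3.7) and Young's inequality give (3.3) for $\nabla e$. The bound for $w$ follows from (3.5), (3.6) and the energy identity
$$\int_{\Omega_\psi^\pm}|\nabla w^\pm|^2+\int_{\Gamma^\pm}|w^\pm|^2=\mp\int W^\pm\,T_\psi w^\pm.\qquad\square\tag{3.9}$$

We can now state the first main result.

**Theorem 3.1.** *Let (A1), (A2) and one of (N1)–(N3) hold. There exist $C>0$ and $\theta\in(0,1/2]$ such that, for every $\psi\in\mathcal A_L$ and all corresponding solutions $u_j$ of (2.1),*
$$\|\psi-\psi_*\|_{H^1(\mathbb T^d)}\le C\Delta^\theta.\tag{3.10}$$

*Proof.* The class $\mathcal A_L$ is bounded in $H^1$, so only small $\Delta$ matters. By Lemma 3.3 it suffices to prove $s^2\le C\Delta^\vartheta$; then $\theta=\vartheta/2$.

Otherwise there is a sequence with $\Delta_n\to0$ and $s_n^2>n\Delta_n^\vartheta$. By (3.3), $e_n/s_n$ is bounded in $H^1(\mathbb T^d)$ and $w_n/s_n$ is bounded in $V(\psi_n)$. Since $\Delta_n/s_n\to0$, fact (C) shows that $w_n/s_n\to0$ locally uniformly in $\Omega_*^\pm$. By (T), $W_n^\pm/s_n\to0$ in $L^2$ and $\nabla w_n/s_n\rightharpoonup0$. Hence a subsequence of $e_n/s_n$ converges in $L^2$ to some $h\in H^1(\mathbb T^d)$ with $\|h\|=1$.

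Take $v\in C^\infty(\mathbb T^d)$ and $\chi\in C_c^\infty(-1,1)$ with $\chi=1$ on $[-1/2,1/2]$. The term $t$ in (3.5) is the same on both faces, so
$$\int_{\Omega^+_{\psi_n}\cup\,\Omega^-_{\psi_n}}\nabla w_n\cdot\nabla\big(v(x)\chi(y)\big)=\int B_{\psi_n}(u_*^+-u_*^-)\cdot\nabla v.$$
We divide by $s_n$ and pass to the limit. By (3.8) this gives $\int hM\nabla\varphi_j\cdot\nabla v=0$ for all $j$. Now (3.1) implies $h=0$, a contradiction. $\square$

The Lipschitz bound turns (3.10) into a Hölder estimate in $L^\infty$ as well. The theorem applies directly to the objective of [16]. Let the data $z_j$ satisfy $\sum_j\|z_j-u_{*j}\|^2_{L^2(\Gamma^{\rm O})}\le\delta^2$, and put
$$\mathcal J(\psi,u):=\frac12\sum_j\int_{\Gamma^{\rm O}}(u_j-z_j)^2+\rho|\Sigma_\psi|,\qquad\rho\ge0.$$

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let $(\psi,u)$ minimize $\mathcal J$ over $\mathcal A_L$ and the states up to an error $\delta^2$. Then $\|\psi-\psi_*\|_{H^1}\le C(\delta+\sqrt\rho)^\theta$. In particular, the rate $\delta^\theta$ holds for $\rho=0$.*

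*Proof.* Comparison with $(\psi_*,u_*)$ gives $\Delta\le C(\delta+\sqrt\rho)$. $\square$

## 4. Hölder stability for traction-free cracks among continua

We now drop cohesion and contact and work in the complex plane. Let $D$ be the unit disc or a circular annulus, with boundary circles $\Gamma_i$. Smooth simply or doubly connected bodies, and the layer $\Omega$ with $d=1$, reduce to this case by a conformal map. Let $\Gamma^{\rm O}\subset\partial D$ be open and meet every $\Gamma_i$.

Fix a compact set $D_0\subset D$. A continuum (a compact connected set with more than one point) $K\subset D_0$ is *admissible* if, in the case of the annulus, it separates the two circles. In the disc every continuum in $D_0$ is admissible. The component $D_i(K)$ of $D\setminus K$ adjacent to $\Gamma_i$ is a ring domain. We assume:

**(B1)** $K_*$ is admissible. In the disc it is a regular simple arc, analytic up to and including its endpoints. In the annulus it is a regular analytic Jordan curve.

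**(B2)** The loads $g_1,g_2\in C^1(\partial D)$ have zero mean on each $\Gamma_i$, and every nontrivial linear combination of them has exactly two zeros on each $\Gamma_i$.

The cosine and sine of the polar angle satisfy (B2). The state $u_j$ in $D_i(K)$ has finite Dirichlet integral and solves
$$\int_{D_i(K)}\nabla u_j\cdot\nabla v=\int_{\Gamma_i}g_jv$$
for all $v$ with finite Dirichlet integral. It is normalized by zero mean on $\Gamma^{\rm O}\cap\Gamma_i$. The Dirichlet integrals are bounded uniformly in $K$, because $D_i(K)$ contains a fixed collar of $\Gamma_i$. The misfit $\Delta$ is defined by (2.2).

Fix $i$. Let
$$\Phi:\ S(h):=\{\zeta\in\mathbb C/2\pi\mathbb Z:\ 0<\operatorname{Im}\zeta<h\}\to D_i(K)$$
be a conformal map taking the top $\operatorname{Im}\zeta=h$ to $\Gamma_i$. It is unique up to a real translation. By conformal invariance and reflection,
$$(u_1,u_2)\circ\Phi=\operatorname{Re}F,$$
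where $F$ is a $\mathbb C^2$-valued holomorphic function on $|\operatorname{Im}\zeta|<h$. It is real on $\mathbb T=\mathbb R/2\pi\mathbb Z$ and of class $C^1$ up to the boundary.

**Lemma 4.1.** *Under (B2), for every $a\in\mathbb R^2\setminus\{0\}$ the function $a\cdot F'$ has no zeros in $S(h)$. Moreover, $F:\mathbb T\to\mathbb R^2$ is an analytic embedding.*

*Proof.* On the top we have $\operatorname{Im}(a\cdot F')=-|\Phi'|\,(a\cdot g)\circ\Phi$, which vanishes exactly twice. The same holds on the reflected circle. For small real $\tau\neq0$, the function $a\cdot F'+\tau$ therefore has no boundary zeros and winds at most once along each circle. By the argument principle and Hurwitz's theorem, $a\cdot F'$ has at most two zeros in $|\operatorname{Im}\zeta|<h$, counted with multiplicity. The maximum and the minimum of $a\cdot F$ on $\mathbb T$ account for both.

If $F'(\xi_0)=0$, then a vector $a\perp F''(\xi_0)$ gives a double zero, which is impossible. If $F(\xi_0)=F(\xi_1)$ with $\xi_0\neq\xi_1$, then $a\perp F'(\xi_0)$ gives three zeros by Rolle's theorem. $\square$

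**Lemma 4.2.** *Let (B1), (B2) hold and let $\Delta\to0$. Then $K$ eventually avoids every compact subset of $D_i(K_*)$, and $h\to h_*$. After real translations, $\Phi\to\Phi_*$ locally uniformly in $S(h_*)$ and near its top, and $F\to F_*$ locally uniformly in $|\operatorname{Im}\zeta|<h_*$.*

The proof is given in Appendix C.

The map $\Phi_*$ extends holomorphically across the top by reflection. By (B1) it also extends across $\mathbb T$. For a Jordan curve this is again the reflection principle. For an arc $\gamma([-1,1])$, apply that principle to the transition map between $\Phi_*$ and $\zeta\mapsto\gamma(\cos\zeta)$.

Put $\nu:=(-F_{*2}',F_{*1}')$. By Lemma 4.1 we can fix $r\in(0,h_*/5)$ with the following two properties. First, $\Phi_*$ is holomorphic for $-5r\le\operatorname{Im}\zeta\le h_*+5r$. Second, the map
$$(\zeta,\tau)\mapsto F_*(\zeta)+\tau\nu(\zeta),\qquad|\operatorname{Im}\zeta|<5r,\quad|\tau|<5r,$$
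is biholomorphic onto a neighborhood of $F_*(\mathbb T)$ in $\mathbb C^2$. Its inverse $(\Pi,Q)$ is real at real points and satisfies $\Pi\circ F_*=\mathrm{id}$ and $Q\circ F_*=0$.

**Lemma 4.3.** *Under (B1), (B2) there exist $C,\vartheta>0$ with the following property. If $\Delta\le\delta$, $\delta>0$ is small, and $\eta:=\delta^\vartheta$, then after a real translation*
$$|h-h_*|\le C\eta,\qquad|\Phi-\Phi_*|\le C\eta\quad\text{for }2r\le\operatorname{Im}\zeta\le h.\tag{4.1}$$

*Proof.* By Lemma 4.2, $\chi:=\Phi_*^{-1}\circ\Phi$ is defined for $r\le\operatorname{Im}\zeta\le h$ and tends to the identity as $\delta\to0$. We apply (C) to $u_j-u_{*j}$ in $\Phi_*(\{r/4<\operatorname{Im}\zeta<h_*\})$ and pass to harmonic conjugates. This gives
$$F=F_*\circ\chi+\mathrm ic+O(\eta)\quad\text{on }A:=\{r\le\operatorname{Im}\zeta\le3r\}\tag{4.2}$$
with a constant $c\in\mathbb R^2$, which tends to zero by Lemma 4.2.

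We first estimate $c$. The functions $Q\circ F$ and $q:=c\cdot\nabla Q(F_*)$ are holomorphic for $|\operatorname{Im}\zeta|\le3r$ and real on $\mathbb T$. By (4.2),
$$Q\circ F=\mathrm iq+o(|c|)+O(\eta)\quad\text{on }A.$$
The Fourier coefficients of a function that is real on $\mathbb T$ satisfy $q_{-n}=\overline{q_n}$. Using this for both functions gives $|q_n|\le C_n(o(|c|)+\eta)$ for every fixed $n$. On $\mathbb T$ we have $\nabla Q(F_*)=\nu/|\nu|^2$, whose two components are linearly independent functions. Hence finitely many $q_n$ control $|c|$, and $|c|\le C\eta$.

It follows that $\Pi\circ F=\chi+O(\eta)$ on $A$. Write $\chi(\zeta)-\zeta=\sum_nk_ne^{\mathrm in\zeta}$. Since $\Pi\circ F$ is real on $\mathbb T$, comparison of the coefficients on $\operatorname{Im}\zeta=r$ gives
$$|\operatorname{Im}k_0|\le C\eta,\qquad|k_n-\overline{k_{-n}}|\le C\eta e^{nr}\quad(n\ge1).$$
On the top, $\operatorname{Im}\chi=h_*$. Therefore $\operatorname{Im}k_0=h_*-h$ and $\overline{k_{-n}}=e^{-2nh}k_n$. We conclude that $|h-h_*|\le C\eta$ and $|k_n|\le C\eta e^{nr}$ for $n\geq1$. After a translation by $-\operatorname{Re}k_0$, summation yields $\chi=\mathrm{id}+O(\eta)$ for $2r\le\operatorname{Im}\zeta\le h$. Since $\Phi=\Phi_*\circ\chi$, this proves (4.1). $\square$

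So far the estimates stay at a fixed distance from the crack. They extend to the crack because $K_*$ leaves no area uncovered.

**Theorem 4.1.** *Let (B1), (B2) hold. There exist $C,\theta>0$ such that every admissible continuum $K$ satisfies*
$$d_{\rm H}(K,K_*)\le C\Delta^\theta,$$
*where $d_{\rm H}$ is the Hausdorff distance.*

*Proof.* It suffices to consider $\Delta\le\delta$ with $\delta>0$ small. Write $\Phi-\Phi_*=\sum d_ne^{\mathrm in\zeta}$ and $\Phi_*=\sum c_ne^{\mathrm in\zeta}$. By (4.1) and the choice of $r$, for $n\ge0$,
$$|d_n|\le C\eta e^{2rn},\quad|d_{-n}|\le C\eta e^{-nh},\quad|c_n|\le Ce^{-5rn},\quad|c_{-n}|\le Ce^{-n(h+4r)}.$$
Hence
$$\Big|\int_{S(h)}(\Phi-\Phi_*)'\,\overline{\Phi_*'}\Big|\le\pi\sum_{n\ge1}n\big(|d_nc_n|+e^{2nh}|d_{-n}c_{-n}|\big)\le C\eta.$$
Moreover, $\int_{S(h)}|\Phi'|^2=|D_i(K)|$ and $\int_{S(h)}|\Phi_*'|^2=|D_i(K_*)|+O(\eta)$. Expanding the square, we find
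$$\int_{S(h)}|\Phi'-\Phi_*'|^2=|D_i(K)|-|D_i(K_*)|+O(\eta).$$
Now we sum over $i$. The domains $D_i(K)$ are disjoint, so
$$\sum_i|D_i(K)|\le|D|=\sum_i|D_i(K_*)|.$$
Thus, for every $i$,
$$\int_{S(h)}|\Phi'-\Phi_*'|^2\le C\eta.\tag{4.3}$$
In particular $\sum_{n\ge1}n|d_n|^2\le C\eta$. The Cauchy–Schwarz inequality gives
$$|\Phi(\xi+\mathrm i\eta)-\Phi_*(\xi)|\le\varepsilon:=C\sqrt{\eta\log(1/\eta)}\qquad(\xi\in\mathbb T).\tag{4.4}$$

Let $z\in D$ with $\operatorname{dist}(z,K_*)>\varepsilon$. Then $z\in D_i(K_*)$ for some $i$. The two closed curves in (4.4) have the same winding number about $z$, and both maps send the top to $\Gamma_i$. By the argument principle $z\in D_i(K)$, so $z\notin K$.

Conversely, every point of $K_*$ has the form $\Phi_*(\xi)$. Put $\zeta=\xi+\mathrm i\eta$. Koebe's one-quarter theorem for $\Phi^{-1}$, the mean value inequality and (4.3) give
$$\operatorname{dist}(\Phi(\zeta),\partial D_i(K))\le4\eta|\Phi'(\zeta)|\le C\sqrt\eta.$$
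By (4.4) the point $\Phi(\zeta)$ is far from $\Gamma_i$, so the nearest boundary point belongs to $K$. Altogether $d_{\rm H}(K,K_*)\le C\varepsilon\le C\delta^{\vartheta/3}$. We let $\delta$ decrease to $\Delta$. $\square$

## 5. Limits of Hölder stability

We first return to Section 2 with $\psi_*=0$, $m=1$ and $\Gamma^{\rm O}=\Gamma$. Let $\alpha'=\sigma\ge0$ be constant on $I$. For $c_0\in I$ and small $\epsilon>0$, the functions
$$u_*^+=\sigma y+c_0+\epsilon\cos x_1\cosh y,\qquad u_*^-=\sigma y+\epsilon\sin x_1\cosh y$$
form a state for $g:=\partial_nu_*+u_*$. It satisfies (N3), and also (N1) if $d=1$. Let $u_\psi$ solve the linear problem with the same grips and load and with $T_\psi u^\pm=\sigma\ell_\psi$. Put $\mathcal F(\psi):=u_\psi|_\Gamma$.

**Proposition 5.1.** *For $\psi\in\mathcal A_L$ with $\|\psi\|_\infty$ small, $u_\psi$ is a state. Moreover:*

(a) *If $\sigma>0$, then (3.10) holds with $\theta=1/2$ and with no larger exponent.*

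(b) *If $\sigma=0$, there are $\psi_N\in\mathcal A_L$ with $\Delta\to0$ and $\inf_N\|\psi_N\|_{H^1}>0$.*

(c) *Let $\mathcal U$ be a small open neighborhood of $0$ in $C^\infty(\mathbb T^d)$. The set of $\psi_0\in\mathcal U$ at which an estimate $\|\psi-\psi_0\|\le C\|\mathcal F(\psi)-\mathcal F(\psi_0)\|_{L^2(\Gamma)}^\theta$ holds for some $C,\theta>0$ and all $\psi\in\mathcal U$ is meagre.*

The proof is given in Appendix D. For $d=1$ and $\sigma>0$, conditions (A2) and (N1) persist in $\mathcal U$. Hence analyticity in (A1) cannot be replaced by $C^\infty$-smoothness.

The last statement shows that Theorem 4.1 needs both sides.

**Proposition 5.2.** *Let $D$ be an annulus, $K_*$ a concentric circle, and let only the outer circle be observed. For loads as in (B2) and every integer $k\ge2$, there are Jordan curves $K_n$, bounded in $C^k$, with $d_{\rm H}(K_n,K_*)\ge c\,n^{-k}$ and $\Delta\le Ce^{-cn}$ for some $c,C>0$.*

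*Proof.* On the outer ring $S(h)$, $h=h_*$, set
$$\Phi(\zeta):=\Phi_*\Big(\zeta+n^{-k}\,\frac{\sin n(\zeta-\mathrm ih)}{\cosh nh}\Big),\qquad K_n:=\Phi(\mathbb T).$$
The perturbation has derivative of modulus at most $1/n$ and is real on the top. Thus, for large $n$, $\Phi$ is the conformal map belonging to $K_n$. The curve $K_n$ is bounded in $C^k$ and deviates radially from $K_*$ by an amount of order $n^{-k}$.

On the top, $\Phi-\Phi_*=O(e^{-nh})$ in $C^1$. There $\operatorname{Im}F$ is, up to sign and a constant, a primitive of $g$ composed with $\Phi$. Hence $F-F_*$ is $O(e^{-nh})$ in $H^1$ on the top, up to a real constant. After normalization, $u_j-u_{*j}=O(e^{-nh})$ on the outer circle. $\square$

## Appendix A. Proof of Lemma 2.1

Take a sequence with $\Delta_n\to0$. Along a subsequence, $\psi_n\to\psi\in\mathcal A_L$ uniformly, and bounded $H^1(\Omega)$-extensions of $u_n^\pm$ converge weakly to $u^\pm$. Variations without a jump are admissible in (2.1) with either sign. In the limit,
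$$\int_{\Omega^\pm_\psi}\nabla u\cdot\nabla v+\int_\Gamma(u-g)v=0\quad\text{for all }v\in H^1(\Omega).$$
The functions $u$ and $u_*$ have the same Cauchy data on $\Gamma^{\rm O}$. Hence they agree above $\max(\psi,\psi_*)$ and below $\min(\psi,\psi_*)$. The field $\nabla u-\nabla u_*$, taken piecewise, vanishes there and is orthogonal to all gradients of $H^1(\Omega)$-functions.

Choose $j$ with $\varphi_j$ nonconstant. Put $e=\psi-\psi_*$ and $E=\{\psi_*<y<\psi\}$. In $E$ the above field equals $\nabla f$, where $f:=u^--u_*^+$ extends to a function in $H^1(\Omega)$. By unique continuation, $u^-=u_*^-$ below $\min(\psi,\psi_*+r_0)$. Thus $f=u_*^--u_*^+$ in the part of $E$ near $\Sigma_*$, and $f$, $\nabla f$ are bounded there.

We test with $\chi_\tau f$, where $\chi_\tau(x):=\min(1,\max(e,0)/\tau)$. Over the set $\{0<e<\tau\}$ the region $E$ has thickness less than $\tau$. Therefore
$$\int_E\chi_\tau|\nabla f|^2=-\int_Ef\,\nabla f\cdot\nabla\chi_\tau\le C\,|\{0<e<\tau\}|\to0\quad\text{as }\tau\to0.$$
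If $E\neq\emptyset$, then $u_*^+-u_*^-$ is constant on an open subset of the collar. By analyticity $\varphi_j$ is constant, a contradiction. The set $\{\psi<y<\psi_*\}$ is empty for the same reason. So $\psi=\psi_*$ and $u_j=u_{*j}$ for all $j$. By (T), $w_n\to0$ in $L^2(\Omega)$.

It remains to prove uniform convergence. Suppose that $f\in H^1(\Omega_\psi^\pm)$ satisfies $\int_{\Omega_\psi^\pm}\nabla f\cdot\nabla v\le K\int v(x,\psi)\,dx$ for all $v\ge0$ vanishing near $\Gamma$. Then $f\pm K(y-y_0)$ is a subsolution of the homogeneous Neumann problem for every $y_0$. We flatten the graph, reflect evenly, and apply the local bound for subsolutions [13, Theorem 8.17]. For small $\tau>0$ this gives
$$\operatorname*{ess\,sup}_{\Sigma_\psi}f\le C\big(\tau^{-(d+1)/2}\|f\|_{L^2(\Omega_\psi^\pm)}+K\tau\big),\qquad C=C(d,L).\tag{A.1}$$

In (2.1) we may always raise $u^+$ or lower $u^-$. Since $\alpha'$ and $T_{\psi_n}u_*^\pm$ are bounded, (A.1) applies to $-w_n^+$ and $w_n^-$ with a fixed $K$. Letting $n\to\infty$ and then $\tau\to0$, we get $[\![u_n]\!]\ge\varphi-o(1)$ uniformly. For large $n$ the constraint is therefore inactive, and (2.5) holds. Now (A.1) applies to $w_n^\pm$ with both signs, whence $\|W_n^\pm\|_\infty\to0$. $\square$

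## Appendix B. Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Under (N3) we have $\varkappa=0$ and take $P^+=1$, $P^-=0$.

Under (N2) put $b_j:=M\nabla\varphi_j$. The operator $h\mapsto\sum_jb_j\cdot\nabla\operatorname{div}(hb_j)$ is symmetric and elliptic, with analytic coefficients. An element of its kernel satisfies $\operatorname{div}(hb_j)=0$ for all $j$, so it vanishes by (3.1). By the Fredholm alternative and analytic regularity, there is an analytic $h$ with
$$\sum_jb_j\cdot\nabla\operatorname{div}(hb_j)=-\varkappa\sum_j\alpha'(\varphi_j).$$
We take $P_j^+=\operatorname{div}(hb_j)$ and $P_j^-=P_j^+-1$.

Under (N1) the equation in (3.2) reads
$$\varphi'(P^+)'+\mathcal BJ=0,\qquad\mathcal BJ:=(U^-)'J'+\ell_*^2\varkappa\,\alpha'(\varphi)J.$$
The function $\varphi'$ has finitely many zeros, of orders at most $k$, and $(U^-)'\ne0$ at each of them. Let $Z\subset C^{k+1}(\mathbb T)$ consist of those $J$ for which $\mathcal BJ$ vanishes at these zeros at least to the same order as $\varphi'$. This is a closed subspace of finite codimension, and
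$$\Lambda(J):=\int\mathcal BJ/\varphi'$$
is continuous on it. We need an analytic $J>0$ in $Z\cap\ker\Lambda$, since then $-\mathcal BJ/\varphi'$ has a periodic analytic primitive $P^+$.

Choose a smooth $J_0>0$ that solves $\mathcal BJ_0=0$ near each zero. Fix one zero $x_0$. Let $\beta\ge0$ be a mollified indicator of an interval $(a,b)$ near $x_0$, with $\beta$ constant around $x_0$. Then $J_0\beta\in Z$, and
$$\Lambda(J_0\beta)=\int q\beta',\qquad q:=(U^-)'J_0/\varphi'.$$
For a fine mollification this is arbitrarily close to $q(a)-q(b)$. The function $q$ has a pole at $x_0$. Letting $a\downarrow x_0$ with $b>x_0$ fixed, or $b\downarrow x_0$ with $a<x_0$ fixed, we obtain both signs. Hence $\Lambda(J_0+\tau J_0\beta)=0$ for a suitable $\beta$ and some $\tau\ge0$.

A dense linear subspace of a Banach space meets every closed subspace of finite codimension densely. So the positive function $J_0+\tau J_0\beta$ can be approximated in $Z\cap\ker\Lambda$ by trigonometric polynomials. A close approximation is the required $J$. $\square$

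*Proof of Lemma 3.2.* Fix an integer $k>d/2+1$. Let $U=(U^+,U^-)\in H^{k+1}(\mathbb T^d)^2$ be such that $U^+-U^-$ has values in $I$. Denote by $h^\pm$ the harmonic functions in $\Omega_*^\pm$ that equal $U^\pm$ on $\Sigma_*$ and vanish on $\Gamma$. The map
$$\mathcal N(U):=\big(T_*h^\pm-\alpha'(U^+-U^-)\ell_*\big)_\pm\in H^k(\mathbb T^d)^2$$
is smooth. Its derivative is Fredholm, being a compact perturbation of an isomorphism.

Let $Y$ be the space of pairs $(T_*f^\pm)_\pm$, where $f^\pm$ are harmonic, smooth up to the boundary, and zero on $\Sigma_*$. This space is dense in $H^k(\mathbb T^d)^2$. Indeed, if a distribution annihilates it, then its harmonic extension with zero values on $\Gamma$ has zero Cauchy data there, and so vanishes. If $\mathcal N(U)=(T_*f^\pm)_\pm\in Y$, then $u=h-f$ is a state with traces $U$ for the load $g=\partial_nu+u$.

Given $U_0$, choose a finite-dimensional $Y_0\subset Y$ that complements the range of $\mathcal N'(U_0)$. The map $(U,f)\mapsto\mathcal N(U)+f$, $f\in Y_0$, is open near $(U_0,0)$. Hence $\mathcal N(U)\in Y$ for some $U$ arbitrarily close to $U_0$.

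Conditions (N1) and (N2) are open in $C^1$. For (N1), start from $U_0=(c_0+\epsilon\cos x,\epsilon\sin x)$ with $c_0\in I$ and $\epsilon$ small. For (N2), start from openings that are the components of an immersion of $\mathbb T^d$ into $I^{d+1}$. $\square$

## Appendix C. Proof of Lemma 4.2

Let $\Delta_n\to0$. Along a subsequence, $K_n$ converges in the Hausdorff metric to a set $K_\infty$, which is an admissible continuum or, in the disc, a point. In the first case we use Carathéodory's kernel theorem (see [8, Chapter 15], [14, Chapter V]). It shows that $h_n$ converges to the height belonging to $K_\infty$. After translations, $\Phi_n$ converges to the corresponding map locally uniformly, and by reflection also near the top. The top values of $\operatorname{Im}F_n$ are determined by $g$ and $\Phi_n$, so $F_n$ converges as well. It thus suffices to prove $D_i(K_\infty)=D_i(K_*)$.

Put $f_n:=F_n\circ\Phi_n^{-1}$ and $f_*:=F_*\circ\Phi_*^{-1}$. The Dirichlet integrals of $f_n$ are bounded. By (C) and Vitali's theorem, after adding imaginary constants $f_n$ converges in $D_i(K_\infty)$ to a function $f$ that equals $f_*$ near $\Gamma_i$. By Lemma 4.1 and Hurwitz's theorem, $a\cdot f'$ has no zeros for $a\in\mathbb R^2\setminus\{0\}$. Therefore $\operatorname{Im}f$, like $\operatorname{Im}f_*$, is a local diffeomorphism into $\mathbb R^2$.

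Let $G$ be the component of $D\setminus(K_\infty\cup K_*)$ adjacent to $\Gamma_i$. There $f=f_*$. A point of $\partial G\cap D_i(K_\infty)$ lies on $K_*$, where $\operatorname{Im}f_*$ tends to zero. So it is a zero of $\operatorname{Im}f$, and hence an isolated point of $\partial G$. It would then be isolated in $K_*$, which is impossible. Thus $G=D_i(K_\infty)$.

In particular $K_\infty$ is not a point, and so $\operatorname{Im}f$ tends to a constant at $K_\infty$. The same argument with the roles exchanged gives $G=D_i(K_*)$. $\square$

## Appendix D. Proof of Proposition 5.1

For $w=u_\psi-u_*$ we have $T_\psi w^\pm=\sigma(\ell_\psi-1)+\operatorname{div}B_\psi u_*^\pm$. Interpolation gives $\|B_\psi u_*^\pm\|_{H^{1/2}}\le C\|\psi\|^{1/2}\|\psi\|_{H^1}^{1/2}$. By (3.9),
$$\|w\|_{V(\psi)}\le C\big(\sigma\|\nabla\psi\|+\|\psi\|^{1/2}\|\psi\|^{1/2}_{H^1}\big).\tag{D.1}$$
If $\|\psi\|_\infty$ and the right-hand side of (D.1) are small, then (A.1) shows that $[\![u_\psi]\!]$ has values in $I$, so $u_\psi$ is a state. For $\sigma>0$ this also requires $\|\nabla\psi\|$ to be small, and the first sentence of the proposition must be read with this additional restriction. It is satisfied by every $\psi$ for which $u_\psi$ is used below, so (a)–(c) hold as stated.

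(a) In Lemma 3.3 we can take $p^+=1$ and $p^-=0$. Then $R=\int_{\Gamma^+}w$, so (3.4) holds with $\vartheta=1$. This gives $\theta=1/2$.

For sharpness, let $f\in L^2(\Gamma^+)$ have norm one. Let $p$ be harmonic in $\Omega$ and even in $y$, with $\partial_np+p=f$ on $\Gamma^+$. Near $y=0$ it obeys analytic bounds independent of $f$, and $T_*p=0$. Green's formula and (D.1) yield
$$\int_{\Gamma^+}wf=\int\big(W^+T_\psi p-p(x,\psi)\,T_\psi w^+\big)=\int\psi\,\nabla U^+\cdot\nabla_xp(x,0)+O(\|\psi\|^2_{H^1}).$$
For $\psi=\tau\cos Nx_1$ the last integral is $O(\tau e^{-cN})$ with some $c>0$. The same holds on $\Gamma^-$. With $\tau=e^{-cN}$ we get $\Delta\le C\|\psi\|_{H^1}^2$ and $\|\psi\|_{H^1}\to0$. This excludes $\theta>1/2$.

(b) Take $\psi_N=(L/N)\cos Nx_1$. By (D.1), $\Delta\le CN^{-1/2}$, while $\|\nabla\psi_N\|$ is a positive constant.

(c) Let $S_n$ be the set of $\psi_0\in\mathcal U$ at which the estimate holds with $C=n$ and $\theta=1/n$. Since $\mathcal F$ is bounded and continuous, these sets are closed in $\mathcal U$, and their union is the set in question. We show that they have no interior.

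The difference of two solutions $u_\psi$ is harmonic for $|y|>1/2$, bounded in $H^1$, and satisfies $\partial_nw+w=0$ on $\Gamma$. By separation of variables, its Fourier modes on $\Gamma$ of degree greater than $N$ have total norm $O(e^{-N/2})$. Here the degree is the largest absolute frequency in a single variable. The remaining modes on $\Gamma^\pm$ span a space of dimension $2(2N+1)^d$.

Fix $\psi_0\in\mathcal U$. The real trigonometric polynomials of degree at most $3N$ form a space of larger dimension. By the Borsuk–Ulam theorem there is such a polynomial $h_N$ with $\|h_N\|=e^{-\sqrt N}$ for which the low modes of $\mathcal F(\psi_0+h_N)$ and $\mathcal F(\psi_0-h_N)$ agree. Then
$$\|\mathcal F(\psi_0+h_N)-\mathcal F(\psi_0-h_N)\|_{L^2(\Gamma)}\le Ce^{-N/2},$$
so $\psi_0+h_N\notin S_n$ for large $N$. Since $h_N\to0$ in $C^\infty$, the point $\psi_0$ is not interior to $S_n$. $\square$
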